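\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sk}{\operatorname{sk}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pf}{\noindent\textbf{Proof.}~~}
\allowdisplaybreaks[4]

\title{A third moment theorem for light-tailed extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract.}~~Let $M_n$ be the maximum of $n$ independent copies of a nondegenerate random variable $X$ with $\E|X|^3<\infty$. We prove that $M_n$ is asymptotically Gumbel if and only if its skewness tends to $12\sqrt6\,\zeta(3)/\pi^3$ and $\E X_+^{p_0}<\infty$, where $p_0$ is an absolute constant. Under these moment conditions, convergence of the first three moments of normalized maxima to the Gumbel moments therefore forces convergence in distribution and convergence of every moment. Two moments are not enough. Neither smoothness of the law nor regularity of the normalizing constants is assumed. The proof rests on a sharp inequality for the third central moment of maxima, integrated over the logarithm of the sample size.
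\end{quote}

\section{Introduction}

Consider independent random variables $X,X_1,X_2,\dots$ with a common nondegenerate distribution function $F$, and put $M_n=\max(X_1,\dots,X_n)$. We write $F\in D(\Lambda)$ if there are constants $a_n>0$ and $b_n$ such that
\begin{equation}\label{weak}
\PP(M_n\le a_nx+b_n)\to\Lambda(x)=\exp(-e^{-x}),\qquad x\in\mathbb R .
\end{equation}
Pickands (1968) proved that \eqref{weak} implies
\begin{equation}\label{mom}
\E\Big(\frac{M_n-b_n}{a_n}\Big)^r\to m_r=\int_{-\infty}^{\infty} x^r\,d\Lambda(x)
\end{equation}
for each positive integer $r$ such that $\E|M_n|^r$ is finite for large $n$. Much more is known for normal samples. Nair (1981) expanded the moments in \eqref{mom}, and Lei et al.\ (2025) found exact rates in \eqref{weak} for several distances. Hall (1980) discovered that squaring the maximum speeds up \eqref{weak}. Building on Zhou and Ling (2016), Li and Peng (2016) showed that every moment of the powered maximum inherits this behavior.

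The starting point of Li and Peng (2016) is that convergence of distributions does not by itself give convergence of moments. Their results suggest the opposite question: how many of the relations \eqref{mom} are needed to recover \eqref{weak}? The method of moments uses all of them. The first two contain no information, since $a_n$ and $b_n$ can always be chosen to make them exact. The first three amount to the single condition
\begin{equation}\label{skew}
\sk(M_n)\to c:=\frac{12\sqrt6\,\zeta(3)}{\pi^3}=1.1395\ldots,\qquad\text{where}\quad \sk(W)=\frac{\E(W-\E W)^3}{(\Var W)^{3/2}} .
\end{equation}

The closest earlier criteria that we know concern excesses over a threshold. The class $D(\Lambda)$ is characterized by the first two conditional moments of $X-x$ given $X>x$; see de Haan (1971), Balkema and de Haan (1974) and, for related conditional moment criteria, Geluk (1996). Those moments are built from iterated integrals of $1-F$, so the tail can be recovered by differentiation. Moments of maxima are instead Laplace transforms of powers of a quantile function. The exact sequence $\E M_n$ determines $F$ (Chan, 1967), but \eqref{skew} is an asymptotic, nonlinear relation between three such transforms, and it prescribes neither location nor scale. We know of no earlier result deriving \eqref{weak} from finitely many of the relations \eqref{mom} with unrestricted normalizing constants.

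We show that \eqref{skew} suffices, under a moment condition on the upper tail which is itself necessary for \eqref{weak}. The result is an analogue for extremes of the fourth moment theorem of Nualart and Peccati (2005), although the proofs are unrelated.

Besides the theorem of Pickands, we quote two probabilistic facts. First, $F\in D(\Lambda)$ implies $\E X_+^p<\infty$ for all $p>0$; see Resnick (1987). Second, van Zwet (1964, Section 2.2) proved that
\begin{equation}\label{zwet}
\sk(\varphi(W))\ge\sk(W)\qquad\text{for nondecreasing convex }\varphi,
\end{equation}
whenever $W$ and $\varphi(W)$ are nondegenerate and have finite absolute third moments.

The theorems are stated in Section \ref{sec2}. Section \ref{sec3} contains the auxiliary lemmas, followed by the proofs of the theorems.

\section{Main results}\label{sec2}

Throughout, $F$ is nondegenerate and $c$ is the constant in \eqref{skew}.

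\begin{theorem}\label{thm1}
There is an absolute constant $p_0$ such that, for every $F$ with $\E|X|^3<\infty$, the following statements are equivalent.
\begin{itemize}
\item[(1).] $F\in D(\Lambda)$.
\item[(2).] $\E X_+^{p_0}<\infty$ and $\sk(M_n)\to c$.
\item[(3).] $\E X_+^{p_0}<\infty$, and \eqref{mom} holds for $r=1,2,3$ with some $a_n>0$ and $b_n\in\mathbb R$.
\end{itemize}
In that case, any constants as in (3) satisfy \eqref{weak}, and they satisfy \eqref{mom} for every positive integer $r$.
\end{theorem}

The exact form of \eqref{skew} identifies the law itself.

\begin{theorem}\label{thm2}
Suppose that $\E|X|^3<\infty$, $\E X_+^{p_0}<\infty$ and $\sk(M_n)=c$ for all large $n$. Then $F(x)=\Lambda((x-b)/a)$ for some $a>0$ and $b\in\mathbb R$.
\end{theorem}

Both results depend on an extremal property of the Gumbel skewness. For real $t>0$, let $M_t$ have distribution function $F^t$.

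\begin{theorem}\label{thm3}
The following bounds hold.
\begin{itemize}
\item[(1).] Whenever the right-hand side is finite,
\begin{equation}\label{ineq}
\int_0^\infty \E(M_t-\E M_t)^3\,\frac{dt}{t}<c\int_0^\infty(\Var M_t)^{3/2}\,\frac{dt}{t}.
\end{equation}
The constant $c$ is best possible.
\item[(2).] There are absolute constants $p_1$ and $C$ such that, if $\E|X|^3<\infty$ and $\E X_+^p<\infty$ for some $p\ge p_1$, then
$\liminf_{n\to\infty}\sk(M_n)\le c+C/p$. In particular, this lower limit is at most $c$ if $X_+$ has moments of all orders.
\end{itemize}
\end{theorem}

\begin{remark}
Let $X=h\lfloor Y/h\rfloor$, where $Y$ has law $\Lambda$ and $h>0$ is small. All moments of $X$ are finite. Moreover, $M_n$ lives on $h\mathbb Z$ and can be coupled within distance $h$ of $Y+\log n$. Hence $F\notin D(\Lambda)$, although \eqref{mom} can be made exact for $r=1,2$ and $\sup_n|\sk(M_n)-c|=O(h)$. So three moments cannot be reduced to two, and convergence to $c$ cannot be replaced by closeness to $c$.
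\end{remark}

\begin{remark}
Let $X\ge0$ have moments of all orders. Positive powers preserve $D(\Lambda)$, by the delta method and the standard relation $a_n/b_n\to0$. Thus, if $\sk(M_n^q)\to c$ for one power index $q>0$, then the normalized powered extremes of every positive index converge to $\Lambda$, together with all their moments.
\end{remark}

\begin{remark}
The constant $p_0$ comes from a compactness argument and is not computed. We do not know whether $p_0=3$ is admissible, that is, whether the extra tail condition in (2) and (3) of Theorem \ref{thm1} can be dropped.
\end{remark}

\section{Proofs}\label{sec3}

The argument has three parts. Lemmas \ref{L1}--\ref{L4} prove \eqref{ineq} with a remainder term. Lemmas \ref{L5} and \ref{L6} deduce that, under (2) of Theorem \ref{thm1}, $M_n$ is nearly Gumbel for infinitely many $n$. Lemmas \ref{L7}--\ref{L10} give the compactness and local rigidity that turn this into convergence.

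The letter $C$ stands for absolute constants, with any dependence shown by subscripts. We write $\zeta_k=\zeta(k)$, and $\gamma$ is Euler's constant. Let $\xi$ be standard exponential. Then $Y=-\log\xi$ has law $\Lambda$, mean $\gamma$, variance $\zeta_2$ and third central moment $2\zeta_3$. With $\psi=F^{\leftarrow}\circ\Lambda$, we realize the maxima as
$$M_t=\psi(\tau+Y),\qquad \tau=\log t .$$
Denote the mean, variance and third central moment of $M_t$ by $\mu$, $\sigma^2$ and $\kappa$, and put $a=\sigma/\sqrt{\zeta_2}$. These are regarded as functions of $\tau$ up to Lemma \ref{L6}, and of $t$ afterwards. Set
$$\Delta(t)=\big\|(M_t-\mu)/a-(Y-\gamma)\big\|_2 .$$
If $\Delta$ vanishes at one point, then $\psi$ is affine and $\Delta\equiv0$.

Let $\nu=d\psi$, $\nu_j=\nu[j,j+1)$ and $B(\tau)=\sum_{j\in\mathbb Z}e^{-|j-\tau|/4}\nu_j$. Let $A_j$ be the event that the segment between $\tau$ and $\tau+Y$ meets $[j,j+1)$. Then
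\begin{equation}\label{Aj}
|\psi(\tau+Y)-\psi(\tau)|\le\sum_j\nu_j1_{A_j},\qquad \E[(1+\xi)1_{A_j}]\le Ce^{-|j-\tau|}.
\end{equation}
Also $\nu_j\le C\sigma(\tau)$ for $\tau\in[j,j+1]$. The inequalities of Minkowski and Young therefore give
\begin{equation}\label{Bbound}
\|\psi(\tau+Y)-\psi(\tau)\|_3\le CB(\tau),\qquad \int B^3\le C\sum_j\nu_j^3\le C\int\sigma^3 .
\end{equation}
Here and below, an integral without limits is taken over $\mathbb R$.

In Lemmas \ref{L1}--\ref{L3} we assume that $\psi'\ge0$ is smooth with compact support. We split $Y$ into exponential steps, as in the representation of R\'enyi (1953). Let $\Gamma_i$ be a gamma variable with shape $i$, and define the convolution operators
$$e_ih(y)=\E h(y+\xi/i),\qquad \lambda_ih(y)=\E h(y-\log\Gamma_i).$$
A star denotes the adjoint. Then $e_i=(1-\partial/i)^{-1}$, $e_i^*=(1+\partial/i)^{-1}$ and $\lambda_i=\lambda_{i+1}e_i$. Put $\psi_0=\psi$ and
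\begin{gather*}
\psi_i=e_i\psi_{i-1},\qquad f_i=\psi_i',\qquad d_i=f_i-f_{i-1}=f_i'/i,\qquad \ell=\mu',\\
L_i=\lambda_i^*\ell,\qquad \Xi_i=\psi_{i-1}-\lambda_i^*\mu,\qquad v_i=\lambda_{i+1}(f_i^2)-\ell^2 .
\end{gather*}
We have $\mu=\lambda_{i+1}\psi_i$ and $\ell=\lambda_{i+1}f_i$, so $v_i(\tau)=\Var f_i(\tau-\log\Gamma_{i+1})$. Finally, let $\theta=3\zeta_3/\zeta_2=2.19228\ldots$ and
\begin{gather*}
Q_i=\int f_i^2(f_i-L_{i+1}),\qquad R_i=\int\ell v_i,\qquad R_i^*=\int (e_i^*\ell)v_i,\\
N_i=3\int f_i^2\,\Xi_{i+1},\qquad J_i=\int\ell^2(\ell-e_i^*\ell),\qquad I=\int\ell\,\ell'^2 .
\end{gather*}
Clearly $R_i\ge0$. Since $L_{i+1}$ is an average of translates of $f_i$, H\"older's inequality gives $Q_i\ge0$.

\begin{lemma}\label{L1}
We have
\begin{equation}\label{dec}
\int(c\sigma^3-\kappa)=\zeta_3\int(a-\ell)^2(2a+\ell)+\sum_{i\ge1}\frac{\mathcal F_i}{i^2},
\end{equation}
where $\mathcal F_i=(Q_i+R_i)/i+(\theta-3/i)(R_i^*-J_i)-N_i$. Moreover,
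\begin{equation}\label{sos}
R_i=\sum_{l>i}\int d_l^2L_l,\qquad R_i^*=\sum_{l>i}\int d_l^2\,e_i^*L_l,\qquad N_i=3\sum_{l>i}\int d_l^2\,\Xi_l .
\end{equation}
\end{lemma}

\pf Let $(h_i)$ be either $(\psi_i)$ or $(f_i)$, so that $h_{i-1}=h_i-h_i'/i$. Let $P$ be a polynomial of degree at most three. Since $P(h_i)=e_i[P(h_i)-P'(h_i)h_i'/i]$, Taylor's formula gives
\begin{equation}\label{tel}
\lambda_iP(h_{i-1})-\lambda_{i+1}P(h_i)=\lambda_i\Big[\tfrac12P''(h_i)(h_i'/i)^2-\tfrac16P'''\cdot(h_i'/i)^3\Big].
\end{equation}
The $h_i$ are uniformly bounded and uniformly Lipschitz, and $\Var\log\Gamma_i\to0$. Hence $\lambda_{i+1}P(h_i)\to P(\lambda_1h_0)$, and we may sum \eqref{tel} over $i$. For $h_i=f_i$ and $P(x)=x^2$ this gives $v_i=\sum_{l>i}\lambda_l(d_l^2)$, which proves the first two formulas in \eqref{sos}. For $h_i=\psi_i$ and $P(x)=(x-\mu(\tau))^k$, $k=2,3$, it gives
$$\sigma^2=\sum_{i\ge1}\frac{\lambda_i(f_i^2)}{i^2},\qquad
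\kappa=\sum_{i\ge1}\frac{3\lambda_i(\psi_if_i^2)-3\mu\lambda_i(f_i^2)-\lambda_i(f_i^3)/i}{i^2}.$$
The $i$th terms have $L^1$ norm $O(i^{-2})$. From $\lambda_{i+1}^*\mu=\lambda_i^*\mu+L_i/i$ we get $\psi_i-\lambda_i^*\mu=\Xi_{i+1}+L_i/i$. Consequently
$$\int\sigma^2\ell=\sum_{i\ge1}\frac1{i^2}\int f_i^2L_i,\qquad
\int\kappa=\sum_{i\ge1}\frac1{i^2}\Big(N_i+\frac3i\int f_i^2L_i-\frac1i\int f_i^3\Big).$$
The definitions show that
\begin{equation}\label{ids}
\int f_i^3-\int\ell^3=Q_i+R_i,\qquad \int f_i^2L_i-\int\ell^3=R_i^*-J_i .
\end{equation}
Now \eqref{dec} follows from $c\sigma^3=\theta\sigma^2\ell-\zeta_3\ell^3+\zeta_3(a-\ell)^2(2a+\ell)$ and $\sum_i i^{-2}(\theta-2/i)=\zeta_3$.

For the last formula, write $f_{l-1}^2=d_l^2+f_l^2-(f_l^2)'/l$ and integrate by parts:
$$\tfrac13N_{l-1}=\int d_l^2\,\Xi_l+\int f_l^2(\Xi_l+\Xi_l'/l).$$
Here $\Xi_l+\Xi_l'/l=\Xi_{l+1}-d_l/l$ and $\int f_l^2d_l=0$, so the second integral is $N_l/3$. Finally $N_l\to0$, because $\Xi_{l+1}=\psi_l-\lambda_{l+1}^*\lambda_{l+1}\psi_l\to0$ uniformly. \qed

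\begin{lemma}\label{L2}
Let $z_l$ be the positive root of $lz^2=1+z$. For $i\ge1$,
$$N_i\le3z_{i+1}R_i,\qquad R_i^*\ge\frac{i}{i+1}\Big(R_i+\frac{N_i}{3}\Big),\qquad I\le(i+1)R_i,\qquad J_i\le\frac{2+1/i}{i^2}\,I .$$
\end{lemma}

\pf Since $z_l$ decreases with $l$, the first two bounds follow from \eqref{sos} once we show that, for $l>i$,
\begin{equation}\label{ker}
\Xi_l\le z_lL_l,\qquad e_i^*L_l\ge\frac{i}{i+1}(L_l+\Xi_l).
\end{equation}
All these functions are convolutions of $\nu$ with fixed kernels. It is therefore enough to check \eqref{ker} when $\nu$ is the unit mass at $0$. In that case, with $z=e^y$,
$$L_l=lz(1+z)^{-l-1},\qquad \Xi_l=(1+z)^{-l}-(1-z)_+^{l-1}.$$
We claim that $\Xi_l\le zL_l$, that is, $(1+z)^2(1-z^2)_+^{l-1}\ge1+z-lz^2$. For $z\ge1$ the right side is nonpositive. For $z<1$, the inequalities $e^x\ge1+x$ and $x\log x\ge x-1$ show that the left side is at least
$$(1-z^2)\big\{1+2\log(1+z)+(l-2)\log(1-z^2)\big\}\ge1+2z-(l+1)z^2\ge1+z-lz^2 .$$
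Thus $\Xi_l/L_l\le\min\{z,(1+z)/(lz)\}\le z_l$. Next, with $u=e^{-\xi/i}$,
$$\frac{e_i^*L_l}{L_l}=\E\Big[u\Big(\frac{1+z}{1+uz}\Big)^{l+1}\Big].$$
This increases with $l$, and at $l=i+1$ it equals $L_i/L_{i+1}=i(1+z)/(i+1)$. Together with the claim, this proves \eqref{ker}.

Differentiating the gamma density gives $\ell'(\tau)=\E[(i+1-\Gamma_{i+1})f_i(\tau-\log\Gamma_{i+1})]$. Hence $\ell'^2\le(i+1)v_i$ by the Cauchy--Schwarz inequality, and the third bound follows.

For the fourth, put $b=e_i^*\ell$ and $d=\ell-b=b'/i$. Since $\ell-\ell'=\lambda_2f_0\ge0$, we have $d\le b/i$. Integration by parts gives
$$J_i=\int(2b+d)d^2\le\Big(2+\frac1i\Big)\int bd^2,\qquad
I=\int(b+d)(id+d')^2=i^2\int bd^2+\int\ell\,d'^2 ,$$
and the bound follows. \qed

\medskip
Let $W_i=\log(\Gamma_{i+1}/\Gamma_{i+1}')$, where the prime denotes an independent copy, and let $\omega_i=\E|W_i|$.

\begin{lemma}\label{L3}
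We have $N_i\le\omega_iQ_i$ for $i\ge2$, and $\mathcal F_1\ge0.117R_1$. Moreover, $\omega_2<0.7$, $\omega_3<0.595$ and $\omega_i\le\sqrt{2/i}$.
\end{lemma}

\pf For $x\ge0$ put $b=1/(1+e^x)$ and $G_i(x)=\PP(W_i>x)$. This is the beta$(i+1,i+1)$ distribution function at $b$. Hence $G_0=b$ and $G_{i-1}-G_i=\frac12\binom{2i}{i}b^i(1-b)^i(1-2b)$. Integration gives $\omega_0=2\log2$ and $\omega_{i-1}-\omega_i=\binom{2i}{i}4^{-i}/i$. So $\omega_2=2\log2-\frac{11}{16}<0.7$ and $\omega_3=\omega_2-\frac5{48}<0.595$. Also $\omega_i^2\le\Var W_i=2\sum_{j>i}j^{-2}\le2/i$.

Fix $i\ge1$ and write $f=f_i$. For $x\ge0$ define
$$U(x)=\int\big(f(y)-f(y+x)\big)^3dy,\qquad V(x)=\int f(y+x)\big(f(y)-f(y+x)\big)^2dy .$$
Since $f-f'=e_2\cdots e_if_0\ge0$, we have $U'\ge-3V$. As $V\ge0$, it follows that
\begin{equation}\label{crit}
\int_0^\infty(\alpha U'+\beta V)\,dx\ge0\qquad\text{whenever }0\le3\alpha(x)\le\beta(x)\text{ for all }x .
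\end{equation}
Expanding the products shows that
\begin{equation}\label{two}
\int f^2(y)\big(f(y)-f(y+x)\big)dy=V+\tfrac23U,\qquad \int f^2(y)\big(f(y)-f(y-x)\big)dy=V+\tfrac13U .
\end{equation}
Write $G=G_i$, $w=-G'$ and $\bar G(x)=\int_x^\infty G$. We have $L_{i+1}(y)=\E f(y+W_i)$ and
$\Xi_{i+1}(y)=\int_0^\infty G(x)(f(y-x)-f(y+x))dx$. By \eqref{two} and $U(0)=0$,
\begin{equation}\label{QN}
Q_i=\int_0^\infty(GU'+2wV)\,dx,\qquad N_i=\int_0^\infty\bar GU'\,dx .
\end{equation}

Let $i\ge2$. Then $\omega_iQ_i-N_i$ is the integral in \eqref{crit} with $\alpha=\omega_iG-\bar G$ and $\beta=2\omega_iw$. The density of $W_i$ is symmetric and log-concave. Hence the mean residual life $\bar G/G$ is nonincreasing, with initial value $\omega_i$, and so $\alpha\ge0$. Since $w$ is nonincreasing on $[0,\infty)$, we also have $\bar G\ge G^2/(2w)$. Using $\omega_i\le1$, we obtain
$$2\omega_iw+3\bar G\ge2\sqrt{3\omega_i}\,G\ge3\omega_iG .$$
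Thus $\beta\ge3\alpha$, and $N_i\le\omega_iQ_i$.

Let $i=1$. By \eqref{ids},
$$\mathcal F_1=(3-\theta)\int f^2(f-L_1)+(\theta-2)(Q_1+R_1)-N_1 .$$
Here $L_1(y)=\E f(y+W)$ with $W=\log(\Gamma_1/\Gamma_2')$, and $\PP(W>x)=b^2$, $\PP(W<-x)=2b-b^2$. So \eqref{two} gives
$$\int f^2(f-L_1)=\int_0^\infty\Big\{\tfrac13(2b+b^2)U'+2b(1-b)V\Big\}dx .$$
In \eqref{QN} we now have
$$G=3b^2-2b^3,\qquad w=6b^2(1-b)^2,\qquad \bar G=b^2-b-\log(1-b)=\tfrac32b^2+\sum_{k\ge3}b^k/k .$$
Thus $\mathcal F_1-(\theta-2)R_1+0.025N_1$ is the integral in \eqref{crit} with
$$\alpha=\tfrac13(3-\theta)(2b+b^2)+(\theta-2)G-0.975\,\bar G,\qquad \beta=2(3-\theta)b(1-b)+2(\theta-2)w .$$
The ratio $\alpha/b^2$ decreases in $b\in(0,\frac12]$, and at $b=\frac12$ we have $\alpha>0.4326-0.4321$. Hence $\alpha>0$. Further,
$$\beta-3\alpha=b^2\big\{-3(3-\theta)+(\theta-2)(3-18b+12b^2)\big\}+2.925\,\bar G\ge-3b^2+2.925\,\bar G>0 .$$
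By \eqref{crit} and the bound $N_1\le3R_1$ of Lemma \ref{L2}, $\mathcal F_1\ge(\theta-2.075)R_1\ge0.117R_1$. \qed

\medskip
We now drop the smoothness assumption. For general $\psi$, set $f_1=e_1\psi-\psi$, so that $\nu=f_1-f_1'$ in the sense of distributions. As before, $\ell(\tau)$ and $v_1(\tau)$ are the mean and variance of $f_1(\tau-\log\Gamma_2)$.

\begin{lemma}\label{L4}
If $\sum_j\nu_j^3<\infty$, then
$$\int(c\sigma^3-\kappa)\ge\frac1{200}\int\big\{a(a-\ell)^2+\ell v_1\big\}.$$
\end{lemma}

\pf First let $\psi'$ be smooth with compact support. For $i\ge2$ put $\rho_i=(\theta i-3)/(i+1)$, and take $u_i\ge0$ with $u_i\ge1-\rho_i/3-1/(i\omega_i)$. Lemmas \ref{L2} and \ref{L3} give
$$(1-\rho_i/3)N_i\le\Big(\frac1{i\omega_i}+u_i\Big)\max(N_i,0)\le\frac{Q_i}{i}+3z_{i+1}u_iR_i .$$
With the lower bound for $R_i^*$, this yields
$$\mathcal F_i\ge s_iR_i-(\theta-3/i)J_i,\qquad s_i=1/i+\rho_i-3z_{i+1}u_i .$$
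The following values are admissible:
$$\begin{array}{c|cccc}
i&1/i+\rho_i&3z_{i+1}&u_i&s_i\\\hline
2&>0.961&<2.303&0.132&>0.65\\
3&>1.227&<1.922&0.142&>0.95\\
\ge4&>1.403&<1.675&0.270&>0.95
\end{array}$$
For the last row, note that $1/i+\rho_i$ is increasing. Also $6i\le(i+1)^2$ for $i\ge4$, so that
$$1-\frac{\rho_i}3-\frac1{i\omega_i}\le1-\frac\theta3+\frac{\sqrt3}{i+1}-\frac1{\sqrt{2i}}\le1-\frac\theta3<0.27 .$$
We next compute
\begin{gather*}
\sum_{i\ge2}\frac{s_i}{i^2(i+1)}\ge\frac{0.65}{12}+0.95\Big(\zeta_2-\frac{19}{12}\Big)>0.1126,\\
\sum_{i\ge2}\frac{(\theta-3/i)(2+1/i)}{i^4}=2\theta(\zeta_4-1)+(\theta-6)(\zeta_5-1)-3(\zeta_6-1)<0.1684 .
\end{gather*}
By Lemma \ref{L3} and the last two bounds of Lemma \ref{L2},
$$\sum_{i\ge1}i^{-2}\mathcal F_i\ge0.117R_1-0.0558\,I\ge(0.117-0.1116)R_1\ge R_1/200 .$$
The assertion now follows from \eqref{dec}.

In general, restrict $\nu$ to $[-k,k]$ and convolve it with a smooth probability density supported in $[-1/k,1/k]$. The resulting masses of $[j,j+1)$ are at most $\nu_{j-1}+\nu_j+\nu_{j+1}$. By \eqref{Aj} and dominated convergence, $\sigma$, $\kappa$ and $\ell$ converge pointwise as $k\to\infty$, and $f_1$ converges almost everywhere. The left side of the inequality converges by \eqref{Bbound}, and Fatou's lemma applies to the right side. \qed

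\begin{lemma}\label{L5}
Let $W$ and $Z$ have finite absolute third moments.
\begin{itemize}
\item[(1).] If $W\ge0$ and $0<q=\PP(W>0)<1/3$, then $\sk(W)\ge q^{-1/2}-3q^{1/2}$.
\item[(2).] Let $Z$ have mean $0$ and variance $1$, and let $Z^*$ be the maximum of two independent copies of $Z$. If $\sk(Z)\ge0$ and $\sk(Z^*)\le2$, then $\E|Z|^3\le17$.
\end{itemize}
\end{lemma}

\pf By H\"older's inequality,
$$\E(W-\E W)^3\ge\E W^3-3\E W\E W^2\ge(q^{-1/2}-3q^{1/2})\|W\|_2^3,$$
which proves (1). For (2), the minimum of two independent copies of $Z_+$, or of $Z_-$, has third moment at most $(\E|Z|^{3/2})^2\le1$. Hence $\E(Z^*)^3\ge2\E Z_+^3-2\ge\E|Z|^3-2$. On the other hand, $\E(Z^*)^2\le2$ and $\sk(Z^*)\le2$ give $\E(Z^*)^3\le5\cdot2^{3/2}<15$. \qed

\begin{lemma}\label{L6}
Suppose that $\E|X|^3<\infty$, that $\E X_+^p<\infty$ for some $p\ge40$, and that $s_*=\liminf_n\sk(M_n)\ge c$. Then $\min(s_*,2)\le c+C/p$. If also $\sk(M_n)\to c$, then $\liminf_n\Delta(n)\le\delta_p$, where $\delta_p$ does not depend on $F$ and tends to $0$ as $p\to\infty$.
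\end{lemma}

\pf If $\psi$ were eventually constant, Lemma \ref{L5}(1) applied to $\psi(\infty)-M_n$ would give $\sk(M_n)\to-\infty$. So $\psi$ is not eventually constant.

Put $\varepsilon=2/p$ and $s=\min(s_*,2)-\varepsilon$. Take any $\tau_0$ such that $e^{-\tau_0}\le\varepsilon$ and $\sk(M_n)\ge s$ for $n\ge e^{\tau_0}$. For $y_0\ge\tau_0$ define
$$\bar\psi=\max\{\psi,\psi(y_0)\},\qquad \tilde\nu(dy)=d\tilde\psi(y)=e^{-\varepsilon y}\,d\bar\psi(y).$$
Bars and tildes will mark the quantities associated with these two functions. Since $\psi(y)_+=O(e^{y/p})$ as $y\to\infty$, we have $0<\sum_j\tilde\nu_j^3<\infty$. By Lemma \ref{L5}(1), we may fix $y_0$ so large that $\bar\kappa\ge s\bar\sigma^3$ for all $\tau\le\tau_0$. By \eqref{zwet}, the same inequality holds at every $\tau=\log n\ge\tau_0$.

Use \eqref{Aj}, the bound $|e^{\varepsilon x}-1|\le\varepsilon|x|e^{\varepsilon|x|}$, and $\frac13-\varepsilon\ge\frac13-\frac1{20}>\frac14$. They give
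$$\big\|e^{-\varepsilon\tau}\big(\bar\psi(\tau+Y)-\bar\psi(\tau)\big)-\big(\tilde\psi(\tau+Y)-\tilde\psi(\tau)\big)\big\|_3\le C\varepsilon\tilde B(\tau),$$
and hence
$$|e^{-3\varepsilon\tau}\bar\kappa-\tilde\kappa|+|e^{-3\varepsilon\tau}\bar\sigma^3-\tilde\sigma^3|\le C\varepsilon\tilde B^3 .$$
The formula $\frac{d}{d\tau}\E h(\tau+Y)=\E[(1-\xi)h(\tau+Y)]$ and \eqref{Aj} similarly give $|\bar\kappa'|+|(\bar\sigma^3)'|\le Ce^{3\varepsilon\tau}\tilde B^3$. For $\tau\ge\tau_0$, the interval $[\tau,\tau+\varepsilon]$ contains a point $\log n$. Therefore $\tilde\kappa\ge s\tilde\sigma^3-C\varepsilon\tilde B^3$ on all of $\mathbb R$. Lemma \ref{L4} and \eqref{Bbound} now yield
\begin{equation}\label{defi}
0\le\frac1{200}\int\big\{\tilde a(\tilde a-\tilde\ell)^2+\tilde\ell\tilde v_1\big\}\le(c-s+C\varepsilon)\int\tilde\sigma^3 .
\end{equation}
This proves the first assertion.

Suppose that the second fails. Then there are $\delta>0$ and a sequence of laws, with $p\to\infty$, each satisfying $\sk(M_n)\to c$ and $\liminf_n\Delta(n)>\delta$. For each law take $\tau_0$ so large that $\Delta(n)>\delta$ and $0\le\sk(M_n)\le2$ for $n\ge e^{\tau_0}$. By \eqref{defi}, there is a point $\tau$ at which
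$$\tilde a(\tilde a-\tilde\ell)^2+\tilde\ell\tilde v_1\le C\varepsilon\tilde a^3 .$$
Along the sequence it follows that $\tilde f_1(\tau+\cdot)/\tilde a(\tau)\to1$ in $L^2_{\rm loc}$. Since $\tilde\nu=\tilde f_1-\tilde f_1'$, the positive measures $\tilde\nu(\tau+\cdot)/\tilde a(\tau)$ converge vaguely to Lebesgue measure. In particular $\tau-y_0\to\infty$. With $n=\lceil e^\tau\rceil$, we obtain
$$\frac{\psi(\log n+Y)-\psi(\tau)}{e^{\varepsilon\tau}\tilde a(\tau)}\to Y\qquad\text{almost surely}.$$
The standardized versions of these variables are monotone functions of $Y$, and they are bounded in $L^3$ by Lemma \ref{L5}(2). By Helly's theorem, a subsequence converges almost surely and in $L^2$. The limit has mean $0$ and variance $1$, so by convergence of types it is $(Y-\gamma)/\sqrt{\zeta_2}$. This contradicts $\Delta(n)>\delta$. \qed

\medskip
Let $\mathcal S$ be the class of nonconstant nondecreasing $\psi$ such that $\E|M_t|^3<\infty$ and $\sk(M_t)=c$ for all real $t\ge1$.

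\begin{lemma}\label{L7}
Let $F_k$ have finite absolute third moments, and let $n_k\ge k^2$. Suppose that $|\sk(M_n)-c|\le1/k$ under $F_k$ for all $n\ge n_k/k$. Then there are a subsequence and $\psi\in\mathcal S$ such that
$$\Delta_{F_k}(n_k')\to\Delta_\psi(t)\qquad\text{whenever the integers $n_k'$ satisfy }n_k'/n_k\to t\in[1,\infty).$$
\end{lemma}

\pf Let $\chi_k(y)$ be the increasing affine image of $F_k^{\leftarrow}(\Lambda(\log n_k+y))$ for which $\chi_k(Y)$ has mean $0$ and variance $1$. By Lemma \ref{L5}(2) and Helly's theorem, a subsequence converges almost everywhere, and locally boundedly, to a nondecreasing $\psi$ with $\Var\psi(Y)=1$. Passing to a further subsequence, we may assume that the measures $\chi_k^3(y)e^{-y}dy$ converge weakly on the compact interval $[0,\infty]$. Their limit is $\psi^3(y)e^{-y}dy$ plus a mass $\alpha$ at $\infty$.

Let $t_k=n_k'/n_k\to t\in(0,\infty)$. The variables $V_k=\chi_k(\log t_k+Y)$ converge almost surely to $\psi(\log t+Y)$, which is nondegenerate. Their standardized versions are bounded in $L^3$ by Lemma \ref{L5}(2), so these have only nondegenerate subsequential limits. By convergence of types, the means and variances of the $V_k$ are bounded. Thus $V_k$ is bounded in $L^3$ and converges in $L^2$. This gives the convergence of $\Delta$.

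The density of $\log t+Y$ is $te^{-y}\exp(-te^{-y})$. The $L^3$ bound at $t/2$ therefore shows that no part of $\E V_k^3$ escapes to $y=-\infty$. Hence $\E V_k^3\to\E\psi^3(\log t+Y)+\alpha t$, and the limit satisfies
$$\kappa(t)+\alpha t=c\sigma^3(t),\qquad t>0 .$$
By dominated convergence, $\E|\psi(\log t+Y)|^3=o(t)$ as $t\to\infty$. So $\alpha=0$ and $\psi\in\mathcal S$. \qed

\medskip
It remains to study the members of $\mathcal S$ that are nearly Gumbel. Write $g(s)=\psi(-\log s)$, so that $M_t=g(\xi/t)$. The Gumbel law corresponds to $g^\circ(s)=-\log s$. Let $\mathcal S_\delta$ consist of those $g$ for which
$$\psi\in\mathcal S,\qquad \mu(1)=\gamma,\qquad a(1)=1,\qquad \sup_{t\ge1}\Delta(t)\le\delta .$$
This class is invariant under the rescalings
$$g_r(s)=\gamma+\frac{g(s/r)-\mu(r)}{a(r)},\qquad r\ge1 .$$
Up to the end of Lemma \ref{L10}, $\delta$ is small, and $o(1)$ refers to $\delta\to0$, uniformly over $\mathcal S_\delta$. A hat denotes the Laplace transform on $(0,\infty)$.

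For $j\le3$, the moment $\E M_t^j$ extends analytically to $\re T>1$ as $T\widehat{g^j}(T)$. Hence so do $\mu$, $\sigma^2$ and $\kappa$. The meromorphic function $\kappa/(c\sigma^2)$ has square $\sigma^2$, so it has no poles, and it extends $\sigma$.

By definition, $g=g^\circ+o(1)$ in $L^2(e^{-s}ds)$. By monotonicity this also holds locally uniformly on $(0,\infty)$. Moreover, $\mu(T)=\gamma+\log T+o(1)$ and $\sigma^2(T)=\zeta_2+o(1)$ locally uniformly on $\re T\ge1$. Apply this to $g_{t/2}$ and use Cauchy's estimate. For fixed $K$, uniformly in $T=t+i\omega$ with $t\ge2$ and $|\omega|\le Kt$, we get
\begin{equation}\label{near}
\begin{gathered}
\mu(T)-\mu(t)=a(t)\{\log(T/t)+o(1)\},\qquad \sigma(T)=\sigma(t)(1+o(1)),\\
t\mu'(t)=a(t)(1+o(1)),\qquad ta'(t)=o(1)a(t).
\end{gathered}
\end{equation}
Consequently, for each $\eta>0$ and all sufficiently small $\delta$,
\begin{equation}\label{pot}
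a(r)\le2r^\eta\quad(r\ge1),\qquad |g(s)|\le C_\eta s^{-\eta}\quad(s\le1),\qquad |g(s)|\le Ce^{s/2}\quad(s\ge1).
\end{equation}
The second bound uses $g(1/r)=\mu(r)+a(r)(g_r(1)-\gamma)$. The third uses monotonicity and the $L^2$ bound.

Define the measures $\phi_j(ds)=-s\,d(g^{j+1})(s)/(j+1)$ for $j=0,1,2$. Then $\phi_0\ge0$, and \eqref{pot} with $\eta=0.1$ gives
\begin{equation}\label{phib}
\int_0^\infty e^{-2s}|\phi_j|(ds)\le C,\qquad\text{and}\qquad \phi_0(0,s]\le Cs^{0.9},\quad |\phi_1|+|\phi_2|\le Cs^{-0.2}\phi_0\quad\text{on }(0,1].
\end{equation}
Integration by parts shows that $(T\widehat{g^{j+1}})'=(j+1)\hat\phi_j$. Hence
\begin{equation}\label{der}
\mu'=\hat\phi_0,\qquad(\sigma^2)'=2(\hat\phi_1-\mu\hat\phi_0),\qquad\kappa'=3\{\hat\phi_2-2\mu\hat\phi_1+(\mu^2-\sigma^2)\hat\phi_0\}.
\end{equation}
Differentiating $\kappa=c\sigma^3$, we obtain
\begin{equation}\label{lin}
\hat\phi_2-(2\mu+c\sigma)\hat\phi_1+(\mu^2+c\mu\sigma-\sigma^2)\hat\phi_0=0 .
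\end{equation}
Direct substitution, using $\kappa=c\sigma^3$, shows that \eqref{lin} also holds with $\phi_j$ replaced by $g^jds$, and with $\phi_j$ replaced by $g^{j+1}ds$. Put
$$K_1=\frac{2\mu+c\sigma}{\mu^2+c\mu\sigma-\sigma^2},\qquad K_2=\frac{-1}{\mu^2+c\mu\sigma-\sigma^2},\qquad \Pi=\{\re T\ge e^6\},$$
and let $K_j^\circ$ be the corresponding functions for $g^\circ$.

\begin{lemma}\label{L8}
For small $\delta$, the $K_j$ are analytic on $\Pi$ and $|K_j(T)|\le C/\mu(\re T)$ there. Moreover, $\sup_\Pi|K_j-K_j^\circ|=o(1)$.
\end{lemma}

\pf Fix a large $R$ and put $K=e^{2R}$. We first show that, for small $\delta$ and $T=t+i\omega$,
\begin{equation}\label{boot}
u:=\re\mu(T)-\mu(t)>\max\{Ra(t),\,4|\sigma(T)|\}\qquad\text{if }2\le t\le|\omega|/K .
\end{equation}
Fix $\omega$. By \eqref{near}, the inequality holds at $t=|\omega|/K$. Now let $t$ decrease, and denote $-t\,d/dt$ by a dot.

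Put $y=\mu(T)-\mu(t)$, and let $B_j$ be $t\hat\phi_j(T)$ computed for the shifted function $g-\mu(t)$. The first bound in \eqref{phib}, applied to $g_{t/2}$, gives $|B_j|\le Ca(t)^{j+1}$. For the shifted function, \eqref{lin} reads
$$B_2-(2y+c\sigma(T))B_1+\big(y^2+cy\sigma(T)-\sigma^2(T)\big)B_0=0 .$$
As long as the inequality in \eqref{boot} holds, the coefficient of $B_0$ has modulus at least $|y|^2/2$. Hence $|yB_0|\le Ca(t)^2$. By \eqref{near} and \eqref{der},
$$\dot u=t\mu'(t)-\re B_0\ge(1-o(1)-C/R)a(t)\ge\tfrac12a(t),\qquad
\big|(\sigma^2(T))^{\textstyle\cdot}\big|=2|B_1-yB_0|\le Ca(t)^2 .$$
For $R$ large and then $\delta$ small, both $u-Ra(t)$ and $u^2-16|\sigma^2(T)|$ therefore increase as $t$ decreases. Neither can reach zero, and \eqref{boot} follows.

For $t\ge e^6$ we have $\mu(t)\ge\mu(t)-\mu(te^{-6})=(6+o(1))a(t)$. Also $4\sqrt{\zeta_2}<6$. Using \eqref{near} for $|\omega|\le Kt$ and \eqref{boot} otherwise, we find that
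$$\re\mu(T)\ge\max\{\mu(t)/2,\,4|\sigma(T)|\}\qquad\text{on }\Pi .$$
So the denominator of $K_j$ has modulus at least $|\mu(T)|^2/2$, and $|K_j(T)|\le C/|\mu(T)|\le C/\mu(t)$.

If $t\ge K$, or if $t\le K$ and $|\omega|\ge Kt$, these bounds and \eqref{boot} give $|\mu(T)|\ge R/2$ for small $\delta$. There $|K_j|+|K_j^\circ|\le C/R$. On the remaining bounded part of $\Pi$ we have $K_j=K_j^\circ+o(1)$. Since $R$ is arbitrarily large, the proof is complete. \qed

\medskip
By the Paley--Wiener theorem (Paley and Wiener, 1934), multiplication of Laplace transforms by $K_j$ defines an operator $\mathcal K_j$ on $L^2((0,\infty),e^{-2ts}ds)$ for each $t\ge e^6$. Its norm is at most $C/\mu(t)$. It commutes with right shifts, so the restriction of $\mathcal K_jw$ to $(0,S)$ depends only on that of $w$. In particular, $\mathcal K_j$ acts on $L^2(0,1)$, and Lemma \ref{L8} gives $\|\mathcal K_j-\mathcal K_j^\circ\|=o(1)$ on that space.

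Since $K_j^\circ$ vanishes at infinity, Plancherel's identity has two further consequences. First, $\mathcal K_j^\circ$ is compact on $L^2(0,1)$, because the Laplace transforms of a weakly null sequence tend to zero pointwise and boundedly on $\re T=e^6$. Second, for each $\varepsilon>0$ and all small $\delta$,
\begin{equation}\label{ehr}
\|\mathcal K_jw\|_{L^2(0,1)}\le\varepsilon\|w\|_{L^2(0,1)}+C_\varepsilon\|w\|_{L^1(0,1)} .
\end{equation}
We write $\|w\|_{(l)}^2=2^l\int_0^{2^{-l}}w^2\,ds$ for $l=0,1,\dots$.

\begin{lemma}\label{L9}
Suppose that $\|w\|_{(l)}=O(2^{\eta l})$ for every $\eta>0$, and that
$$w=\mathcal K_1^\circ(g^\circ w)+\mathcal K_2^\circ\big((g^\circ)^2w\big)\qquad\text{on }(0,1).$$
Then $w$ is a linear combination of $1$ and $g^\circ$.
\end{lemma}

\pf We use the Wiener--Hopf method. Extend $w$ by zero, and let $r$ be the difference of the two sides of the equation on $(0,\infty)$. Put $\beta=2\zeta_3/\zeta_2$, $q(x)=x^2+\beta x-\zeta_2$ and $k(x)=x^2-\beta x-2\zeta_2$. Then
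$$q(\gamma+\log T)\,\hat r(T)=\int_0^1q(\gamma+\log(Tu))\,w(u)e^{-Tu}du .$$
Now $q(\gamma+\log(Tu))/T$ is the Laplace transform of $s\mapsto k(\log(s/u))$. Divide by $T$ and invert. Since $r=0$ on $(0,1)$, the function
$$h(s)=\frac1s\int_0^sw(u)\,k\Big(\log\frac{s-u}{u}\Big)du=\int_0^1w(sx)\,k\Big(\log\frac{1-x}{x}\Big)dx$$
vanishes almost everywhere on $(0,1)$.

The transform $\tilde w(z)=\int_0^1w(s)s^{-z-1}ds$ is analytic for $\re z<0$. It is bounded on each half-plane $\re z\le-\eta$, and it tends to zero as $z\to-\infty$. For $-1<\re z<0$, Fubini's theorem and differentiation of the beta integral give the absolutely convergent identity
\begin{equation}\label{mel}
\int_1^\infty h(s)s^{-z-1}ds=\frac{D(z)}{1+z}\,\tilde w(z),
\end{equation}
where
$$D=H^2+H'+\beta H-\zeta_2,\qquad H(z)=\sum_{n\ge1}\Big(\frac1n-\frac1{n+z}\Big).$$

Near the origin, $D(z)=(\zeta_2^2+3\zeta_4-\beta\zeta_3)z^2+O(z^3)$, and the coefficient is positive. Let $z=x+i\omega\ne0$ with $x\ge0$. The sequence $2/n$ decreases, while $n^2/|n+z|^2$ increases. Chebyshev's sum inequality with weights $n^{-2}$ gives
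$$\sum_{n\ge1}\frac{2(n+x)}{|n+z|^4}<\sum_{n\ge1}\frac{2}{n|n+z|^2}\le\beta\sum_{n\ge1}\frac1{|n+z|^2}.$$
As $\re H(z)\ge0$, it follows that
$$(2\re H(z)+\beta)\sum_{n\ge1}\frac1{|n+z|^2}-\sum_{n\ge1}\frac{2(n+x)}{|n+z|^4}>0 .$$
This expression equals $\im D(z)/\omega$ if $\omega\ne0$, and $D'(x)$ if $\omega=0$. So the double zero at the origin is the only zero of $D$ in $\re z\ge0$. Since $|D|\to\infty$ at infinity in $\re z\ge-\frac12$, it is also the only zero in $\re z\ge-\eta$ for some $\eta\in(0,\frac12)$.

The left side of \eqref{mel} is analytic and bounded on $\re z\ge-\frac12$. Hence $z^2\tilde w(z)$ extends to an entire function of polynomial growth, which is a polynomial. The decay at $-\infty$ forces $\tilde w(z)=A_1/z+A_2/z^2$. Uniqueness of Mellin transforms finishes the proof. \qed

\begin{lemma}\label{L10}
There is $\delta_0>0$ such that every $\psi\in\mathcal S$ with $\sup_{t\ge1}\Delta(t)\le\delta_0$ is affine.
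\end{lemma}

\pf We must show that $\mathcal S_\delta=\{g^\circ\}$ for small $\delta$.

\emph{Step 1: regularity.} Let $k_h=h^{-1}1_{(0,h)}$. For $h_0>0$, let $A$ be the supremum of $\|k_h*\phi_0\|_{L^2(0,1)}$ over $g\in\mathcal S_\delta$ and $h\ge h_0$. It is finite by \eqref{phib}. Passing to $g_r$ replaces $h$ by $rh$. Hence, for $h\ge h_0$ and $r\ge1$,
\begin{equation}\label{scal}
\|k_h*\phi_0\|_{L^2(0,1/r)}\le a(r)r^{-1/2}A\le2r^{-0.4}A .
\end{equation}
We claim that
$$\big\|k_h*(1_{(0,2^{-l}]}\phi_0)\big\|_{L^2(0,1)}\le C2^{-0.4l}(A+1),\qquad l\ge0 .$$
If $h\le2^{-l}$, the convolution is supported in $(0,2^{1-l}]$ and is at most $k_h*\phi_0$, so \eqref{scal} applies. If $h>2^{-l}$, its norm is at most $h^{-1/2}\phi_0(0,2^{-l}]\le C2^{-0.4l}$. This proves the claim.

Summing over $l$ with weights $2^{0.2l}$ and using \eqref{phib}, we get $\|k_h*\phi_j\|_{L^2(0,1)}\le C(A+1)$ for $j=1,2$. The corresponding $L^1(0,1)$ norms are at most $C$. By \eqref{lin},
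\begin{equation}\label{moll}
k_h*\phi_0=\mathcal K_1(k_h*\phi_1)+\mathcal K_2(k_h*\phi_2).
\end{equation}
So \eqref{ehr} gives $A\le C\varepsilon(A+1)+C_\varepsilon$. Fixing a small $\varepsilon$, we conclude that $A\le C$, independently of $h_0$.

Thus $g$ is locally absolutely continuous on $(0,1)$, and $f=-sg'$ satisfies $\|f\|_{L^2(0,1/r)}\le Cr^{-0.4}$ for $r\ge1$. On $(0,1)$, $\phi_j$ has density $g^jf\in L^2(0,1)$. Let $h\to0$ in \eqref{moll}, and recall the observation after \eqref{lin}. Each of the functions $w=f$, $w=1$ and $w=g$ then solves
\begin{equation}\label{op}
w=\mathcal K_1(gw)+\mathcal K_2(g^2w)\qquad\text{on }(0,1).
\end{equation}

\emph{Step 2: $f$ is an affine function of $g$ on $(0,1)$.} We use a scaling and compactness argument of a kind familiar in regularity theory; compare Simon (1997). Let $d(g)$ be the distance in $L^2(0,1)$ from $f$ to the span of $1$ and $g$. By Step 1, $d_\delta=\sup_{\mathcal S_\delta}d(g)$ is finite.

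Suppose that $d_\delta>0$ along a sequence $\delta\to0$, and choose $g\in\mathcal S_\delta$ with $d(g)\ge d_\delta/2$. Subtract from $f$ its projection on the span and divide by $d(g)$. The resulting function $w$ has norm $1$, is orthogonal to $1$ and $g$, and solves \eqref{op}.

Fix $\eta>0$, and let $P_l$ be the projection of $w$ on the same span for the norm $\|\cdot\|_{(l)}$. Thus $P_0=0$. For small $\delta$, rescaling and \eqref{pot} give
$$\|w-P_l\|_{(l)}=a(2^l)\frac{d(g_{2^l})}{d(g)}\le4\cdot2^{\eta l},\qquad \|P_{l+1}-P_l\|_{(l+1)}\le\|w-P_l\|_{(l+1)}\le C2^{\eta l}.$$
The Gram matrices of $1$ and $g_r$ in $L^2(0,1)$ are uniformly nondegenerate. So \eqref{pot}, applied to $g_{2^j}$, shows that $\|P\|_{(l)}\le C_\eta2^{\eta(l-j)}\|P\|_{(j)}$ for every $P$ in the span and all $l\ge j$. Summing the differences $P_{j+1}-P_j$, we obtain
\begin{equation}\label{grow}
\|w\|_{(l)}\le C_\eta(l+1)2^{\eta l},\qquad l\ge0 .
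\end{equation}

Along a subsequence, $w$ converges weakly in $L^2(0,1)$ to some $w^\circ$, which satisfies \eqref{grow} for every $\eta>0$. By \eqref{pot} and \eqref{grow}, $gw$ and $g^2w$ are bounded in $L^2(0,1)$. They converge weakly to $g^\circ w^\circ$ and $(g^\circ)^2w^\circ$. The $\mathcal K_j$ converge in norm to compact operators, so \eqref{op} shows that $w\to w^\circ$ strongly. Hence $w^\circ$ has norm $1$, is orthogonal to $1$ and $g^\circ$, and satisfies the assumptions of Lemma \ref{L9}. This is impossible. Therefore $d_\delta=0$ for small $\delta$, that is,
$$-sg'(s)=\alpha+\varrho\,g(s)\qquad\text{on }(0,1)$$
for some constants $\alpha$ and $\varrho$.

\emph{Step 3: $\varrho=0$.} On $(0,1)$, $g$ is an increasing affine function of $(s^{-\varrho}-1)/\varrho$, read as $-\log s$ when $\varrho=0$. Since $g=g^\circ+o(1)$ locally uniformly, $\varrho=o(1)$. The values of $g$ on $[1,\infty)$ contribute exponentially little to the moments of $g(\xi/t)$ as $t\to\infty$. Hence $(e^{\varrho Y}-1)/\varrho$ has skewness $c$. The derivative of this skewness at $\varrho=0$ is
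$$\tfrac32\zeta_2^{-3/2}\E[Y^2P(Y)],\qquad P(y)=(y-\gamma)^2-\frac{2\zeta_3}{\zeta_2}(y-\gamma)-\zeta_2 .$$
Since $P(Y)$ is orthogonal to $1$ and $Y$, the expectation equals $\E P(Y)^2>0$. Thus $\varrho=0$ for small $\delta$, and then $\alpha>0$.

\emph{Step 4: continuation to $(0,\infty)$.} We now know that $\mu(t)\to\infty$. Fix $S>1$. The norms of the $\mathcal K_j$ on $L^2((0,S),e^{-2ts}ds)$ tend to zero as $t\to\infty$. The measures $\chi_j=\phi_j-\alpha g^jds$ satisfy \eqref{moll} and vanish on $(0,1)$. Since $g$ is bounded near $[1,S]$ and $\phi_0\ge0$,
$$|k_h*\chi_j|\le C_{g,S}\big(|k_h*\chi_0|+1\big)\qquad\text{on }(0,S).$$
For a large fixed $t$, \eqref{moll} therefore bounds $k_h*\chi_0$ in this space, uniformly in $h$. So $\chi_0$ has a square integrable density $w$ on $(0,S)$, and $\chi_j$ has density $g^jw$. Letting $h\to0$ gives \eqref{op} on $(0,S)$. Since $w=0$ on $(0,1)$, for large $t$ this implies $\|w\|\le\frac12\|w\|$, and so $w=0$.

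As $S$ is arbitrary, $-sg'=\alpha$ on $(0,\infty)$. The normalization then gives $g=g^\circ$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm1}.} Statement (1) implies (3) by the results quoted in the introduction, and (3) clearly implies (2). We show that, for a suitable $p_0$, (2) implies $\Delta(n)\to0$, and hence (1).

Suppose that no $p_0$ has this property. Then for each $k$ there is a law $F_k$ with $\E|X|^3<\infty$, $\E X_+^k<\infty$ and $\sk(M_n)\to c$, for which $\Delta_{F_k}(n)$ does not tend to zero. We have
$$\limsup_{n\to\infty}\Delta_{F_k}(n)>\delta_0 .$$
Otherwise, apply Lemma \ref{L7} to this one law, along a rapidly increasing sequence of sample sizes on which $\Delta$ stays away from zero. It gives $\psi\in\mathcal S$ with $\Delta_\psi(1)>0$ and $\sup_{t\ge1}\Delta_\psi(t)\le\delta_0$, contrary to Lemma \ref{L10}.

On the other hand, Lemma \ref{L6} shows that $\liminf_n\Delta_{F_k}(n)\to0$ as $k\to\infty$. For large $k$ we can therefore choose integers $n_k<n_k^*$, with $n_k$ as large as Lemma \ref{L7} requires, such that
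$$\Delta_{F_k}(n_k)>\delta_0,\qquad \Delta_{F_k}(n)\le\delta_0\quad(n_k<n\le n_k^*),\qquad \Delta_{F_k}(n_k^*)\to0 .$$
Let $\psi\in\mathcal S$ be the limit given by Lemma \ref{L7}. Then $\Delta_\psi(1)\ge\delta_0$, so $\psi$ is not affine. We may assume that $n_k^*/n_k\to t^*\in[1,\infty]$. If $t^*<\infty$, then $\Delta_\psi(t^*)=0$, so $\psi$ is affine. If $t^*=\infty$, the choice $n_k'=\lfloor tn_k\rfloor+1$ gives $\Delta_\psi(t)\le\delta_0$ for all $t\ge1$, and $\psi$ is affine by Lemma \ref{L10}. Both cases are contradictory, which proves the equivalence.

Finally, let $a_n,b_n$ be as in (3). The convergence of the first two moments, together with $\Delta(n)\to0$, gives \eqref{weak}. For every $r$ we have $\E|M_n|^r<\infty$ for large $n$, because $X_+$ has all moments and $F^n(-x)=O(x^{-3n})$. The theorem of Pickands then gives \eqref{mom}. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm2}.} The function $T^{-6}\{\kappa(T)^2-c^2(\sigma^2(T))^3\}$ is bounded and analytic on $\re T>1$, and it vanishes at all large integers. These zeros violate the Blaschke condition, so the function vanishes identically. By continuity, $\sk(M_t)=c$ for all $t\ge1$.

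The preceding proof gives $\Delta(n)\to0$, that is, $g_n\to g^\circ$ in $L^2(e^{-s}ds)$. Hence $\|g_n(\xi/u)-g^\circ(\xi/u)\|_2\to0$ uniformly in $u\in[1,2]$, and so $\Delta(t)\to0$ through real $t$. Lemma \ref{L10} applies to $\psi(\tau+\cdot)$ for large $\tau$. Thus $\psi$ is affine. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm3}.} If the right side of \eqref{ineq} is finite, then $\sum_j\nu_j^3<\infty$ by \eqref{Bbound}, and Lemma \ref{L4} gives the non-strict inequality. Since $\ell>0$, equality would force $f_1$ to be constant. Then $\nu$ would be a positive multiple of Lebesgue measure, which contradicts $\sum_j\nu_j^3<\infty$.

For $\psi(y)=\min(y_+,N)$, both sides of \eqref{ineq} equal $2\zeta_3N+O(1)$ as $N\to\infty$, by \eqref{Aj}. So $c$ cannot be decreased.

Part (2) is trivial if the lower limit is less than $c$. Otherwise it follows from Lemma \ref{L6}, on choosing $p_1\ge40$ with $c+C/p_1<2$. \qed

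\end{document}
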